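# Lempel-Ziv parsing of the rabbit and Feigenbaum sequences by counting ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schürmann determined the Lempel-Ziv (1976) parsing of the rabbit sequence and of the binary symbol sequence of the logistic map at the Feigenbaum point. We give a short, self-contained proof of both results. It rests on one observation: the number of ones in a sliding window of length $p$ stays constant until the period $p$ breaks for the first time, and the window which ends at the break is therefore new. With Schürmann's convention that a word $w$ costs $\log|w|+O(1)$ bits, we recover his scaling laws for the entropy estimate, for all lengths $N$ of the sequence.

## 1. Introduction

A dynamical system observed through a binary partition produces a sequence $S=s_1s_2s_3\ldots$ of zeros and ones. The information content of a stationary source of such sequences is measured by Shannon's entropy $h=\lim H_n/n$, where $H_n$ is the entropy of the blocks of length $n$ [1]. Two classical examples with long-range order are the logistic map at the Feigenbaum point and the critical circle map, whose symbol sequence is the rabbit sequence. In both cases $H_n$ grows only like $\log n$ [2,3]. (All logarithms are to base two.)

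The entropy can also be estimated from a single sequence by compressing it. Schürmann [4] studied this estimate for the scheme of Lempel and Ziv [5]. His main theorem says that the rabbit sequence is parsed into words whose lengths are the Fibonacci numbers. A second theorem gives the parsing at the Feigenbaum point. The proof of the first theorem establishes a recursion for the words, and then excludes earlier occurrences by importing a theorem on the distinctness of substrings.

The same parsing is well known in combinatorics on words. Its words are the singular words of Wen and Wen [6], as Berstel and Savelli observed [7]. Fici [8] derives the factorization into singular words very briefly, but states without proof that it is the Lempel-Ziv parsing. Jahannia and Stipulanti [9] verify both parsings with the theorem prover Walnut. Ideue et al. [10] note that the parsing at the Feigenbaum point is immediate if overlapping occurrences are disallowed.

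The closest earlier proof is that of Ghareghani, Mohammad-Noori and Sharifani [11], who parse all standard episturmian words. After four lemmas based on the theory of palindromic prefixes, they show in two cases that a word ending a periodic stretch cannot occur inside that stretch.

We also use a broken period. The simplification is that a telescoping sum shows the word to be new, in an arbitrary binary sequence and for all earlier positions at once. No information about palindromes, singular words or the set of substrings is needed, and what remains for each of the two sequences is a one-line induction. The ingredients themselves are not new. It is known that a singular word differs in its number of ones from the other substrings of its length (see [6] and [12, Section 2.4]), and Lemma 2 below is a classical fact [13]. Everything we use is proved here.

## 2. Lempel-Ziv parsing and code length

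We write $s_i^j=s_i\ldots s_j$. The length of a word $w$ is $|w|$, and $w^-$ is $w$ with its last symbol inverted.

Call the substring $s_i^j$ *new* if no copy of it starts at a position smaller than $i$. Copies which overlap $s_i^j$ are counted. The Lempel-Ziv (LZ) parsing cuts $S$ into words from left to right, and each word is the shortest new substring starting at the first position not yet covered. For example, $1011010110110\ldots$ is cut into

$$(1)(0)(11)(010)(11011)(0\ldots$$

The entropy estimate is

$$h_N=\frac{l_N}{N},\tag{1}$$

where $l_N$ is the number of bits spent on the first $N$ symbols. As in [4], a word $w$ is charged

$$\log|w|+O(1)\tag{2}$$

bits. This pays for one integer and one symbol, and delimiters are not counted. One integer is enough for our two sequences, since every word after the first turns out to be copied from a distance equal to its own length. A last word cut off at position $N$ is charged at most its full cost. The convention (2) enters only the scaling laws, and the parsing theorems do not depend on it.

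## 3. Parsing the rabbit sequence

The Fibonacci words are defined by

$$b_0=0,\qquad b_1=1,\qquad b_{r+1}=b_rb_{r-1}\quad(r\ge1),\tag{3}$$

so that $b_2=10$, $b_3=101$, $b_4=10110$. The rabbit sequence is the infinite sequence which has every $b_r$, $r\geq1$, as a prefix. We have $|b_r|=F_{r+1}$, where $F_0=0$, $F_1=1$ and $F_{r+1}=F_r+F_{r-1}$.

**Theorem 1.** (Parsing)

The words of the LZ parsing of the rabbit sequence are

$$w_k=s_{F_{k+1}}^{F_{k+2}-1},\qquad k\ge1.\tag{4}$$

**Proof.** The first lemma holds for every binary sequence.

***Lemma 1.*** (broken period)

Let $1\le p\le n$, and suppose that

$$s_{i+p}=s_i\quad\text{for }1\le i<n,\qquad s_{n+p}\ne s_n.\tag{5}$$

Then the shortest new substring starting at position $n+1$ is

$$s_{n+1}^{n+p}=\big(s_{n-p+1}^{\,n}\big)^-.\tag{6}$$

***Proof.*** The equality (6) follows from (5), read for $n-p+1\le i\le n$. It shows that every proper prefix of $s_{n+1}^{n+p}$ also starts $p$ positions earlier, and so is not new.

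Now let $c_i=s_i+\dots+s_{i+p-1}$ be the number of ones in the window of length $p$ starting at $i$. Since $c_{i+1}-c_i=s_{i+p}-s_i$, condition (5) gives

$$c_1=c_2=\dots=c_n\ne c_{n+1}.$$

Hence $s_{n+1}^{n+p}$ differs from every earlier window of length $p$, and it is new. (End of proof Lemma 1)

***Lemma 2.*** For $r\ge1$, the words $b_rb_{r-1}$ and $b_{r-1}b_r$ first differ at their last but one symbol.

***Proof.*** For $r=1$ the words are $10$ and $01$. Passing from $r$ to $r+1$ only exchanges the two words and gives them a common prefix:

$$b_{r+1}b_r=b_r\,(b_{r-1}b_r),\qquad b_rb_{r+1}=b_r\,(b_rb_{r-1}).$$

(End of proof Lemma 2)

Let $k\ge2$. The rabbit sequence begins with

$$b_{k+1}=b_{k-1}\,b_{k-2}\,b_{k-1}.$$

Thus we read $b_{k-1}b_{k-2}$ from its start, and we read $b_{k-2}b_{k-1}$ after skipping $|b_{k-1}|=F_k$ symbols. Both words have length $F_{k+1}$. By Lemma 2, condition (5) holds with

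$$p=F_k,\qquad n=F_{k+1}-1,$$

and $p\le n$ because $F_{k-1}\ge1$. By Lemma 1, an LZ word starting at position $F_{k+1}$ has length $F_k$, so the next one starts at $F_{k+2}$. Since $w_1=s_1$ and $w_2$ starts at $2=F_3$, formula (4) follows by induction. (End of proof Theorem 1)

For example, let $k=5$, so that $p=5$ and $n=7$. The first eight windows are

$$10110,\ \ 01101,\ \ 11010,\ \ 10101,\ \ 01011,\ \ 10110,\ \ 01101,\ \ 11011.$$

The first seven contain three ones each. The eighth contains four, and it is $w_5$.

The recursion $w_k=w_{k-2}w_{k-1}^-$ for $k\ge3$, which is a step of the proof in [4], can now be read off from (6). So can the position $n-p+1=F_{k-1}$ from which $w_k$ is copied.

We turn to the estimate (1). Consider any parsing in which $|w_k|$ lies between two positive constant multiples of $\lambda^k$, for some $\lambda>1$. If position $N$ belongs to $w_M$ and $M\ge2$, then

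$$|w_{M-1}|<N\le|w_1|+\dots+|w_M|,$$

and therefore $M=\log N/\log\lambda+O(1)$. Summing the costs (2) gives

$$l_N=\sum_{k<M}\big(k\log\lambda+O(1)\big)+O(M)=\frac{\log\lambda}{2}M^2+O(M)=\frac{(\log N)^2}{2\log\lambda}+O(\log N).\tag{7}$$

Let $\phi=(1+\sqrt5)/2$. Since $\phi^2=\phi+1$, induction gives $\phi^{k-2}\le F_k\le\phi^{k-1}$ for $k\ge1$. By Theorem 1 we may take $\lambda=\phi$, and for the rabbit sequence we obtain

$$h_N=\frac{(\log N)^2}{2N\log\phi}+O\!\left(\frac{\log N}{N}\right).\tag{8}$$

***Remark.*** The same argument gives the parsing of the standard Sturmian words, which is the aperiodic binary case of [11]. Replace the rule in (3) by $b_{r+1}=b_r^{d_r}b_{r-1}$ with integers $d_r\ge1$, and put $q_r=|b_r|$. Then the $r$th LZ word ends at position $q_r+q_{r-1}-1$.

Indeed, Lemma 2 still holds, with the common prefix $b_r^{d_r}$ in its proof. For $r\ge1$, the sequence $S$ begins with $b_{r+1}b_r$, while $b_rS$ begins with $b_rb_{r+1}$. Hence (5) holds with $p=q_r$ and $n=q_{r+1}-1$. Suppose that the $r$th word ends at $m=q_r+q_{r-1}-1$, as it does for $r=1$. Then $p\le m\le n$. The substring $s_{m+1}^{n+p}$ is new, because its suffix $s_{n+1}^{n+p}$ is new by Lemma 1. By (5), its proper prefixes also start $p$ positions earlier. So the next word ends at $n+p=q_{r+1}+q_r-1$.

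## 4. Parsing at the Feigenbaum point

The Feigenbaum words are defined by

$$a_0=1,\qquad a_1=10,\qquad a_{k+1}=a_ka_{k-1}a_{k-1}\quad(k\ge1),\tag{9}$$

so that $a_2=1011$, $a_3=10111010$ and $|a_k|=2^k$. Now let $S$ be the infinite sequence which has every $a_k$ as a prefix. As in [4], we number its LZ words from zero.

**Theorem 2.** (Parsing)

The words of the LZ parsing of $S$ are

$$w_0=1,\qquad w_k=a_{k-1}^-\quad(k\ge1).\tag{10}$$

**Proof.** We first reprove the identity $a_k=a_{k-1}a_{k-1}^-$ of [4]. It is true for $k=1$. If it is true for $k$, then $a_k^-=a_{k-1}a_{k-1}$, and (9) becomes $a_{k+1}=a_ka_k^-$.

Thus $S$ begins with $a_{k-1}a_{k-1}^-$, which is condition (5) with $p=n=2^{k-1}$. By Lemma 1, an LZ word starting at position $2^{k-1}+1$ equals $a_{k-1}^-$, so the next one starts at $2^k+1$. Since $w_0=s_1$ and $w_1$ starts at position $2$, formula (10) follows by induction. (End of proof Theorem 2)

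Here (7) applies with $\lambda=2$, since numbering the words from zero changes only the constants in its hypothesis. We obtain

$$h_N=\frac{(\log N)^2}{2N}+O\!\left(\frac{\log N}{N}\right).\tag{11}$$

## 5. Conclusion

Both parsing theorems of [4] are instances of Lemma 1. In either sequence, each word after the first repeats the block of equal length just before it, except for the last symbol. That symbol changes the number of ones in the window for the first time, which makes the word new. Under the cost convention (2), the scaling laws (8) and (11) then follow from the growth rates $\phi$ and $2$ of the word lengths.

The argument uses the freedom of the LZ scheme to copy from any earlier position. It does not apply to the later Ziv-Lempel scheme [14], in which only earlier words may be extended, and we do not address the conjecture made in [4] for that scheme.
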